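\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[compress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eopt}{\eta^2_{\mathrm{opt}}}
\newcommand{\erel}{\eta^2_{\mathrm{rel}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf Stealthy Range-Sensor Placement for Arbitrarily Many Targets:\\ A Logarithmic Relaxation Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We place $m$ range sensors in an arbitrary planar region so as to maximize the smallest Fisher information determinant among $n$ targets, while the determinant that the targets obtain about any sensor is at most $\gamma^2$. This non-convex problem had been analyzed only for two targets. We prove that its optimal value, normalized by $m^2$, is within $O(\log(2\min\{m,n\})/m)$ of the value of a convex relaxation. For semialgebraic regions and rational data, a placement this good can be found in polynomial time. For worst-case targets and regions, and in the nontrivial range $\gamma\le n/2$, the logarithm is necessary when $\gamma\ge n^{1/2+\varepsilon}$, and it can be replaced by a constant for all $m$ if and only if $\gamma=O(\sqrt n)$. The main tool is a rounding theorem for singular kernels in any fixed dimension.
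\end{abstract}

\section{INTRODUCTION}

A network of $m$ range sensors has to localize $n$ stationary targets. The targets carry range sensors too, and the network does not want to be localized in return. Yoosefian Nooshabadi, Sipahi and Lessard \cite{ysl} formulated this task through the Fisher information matrix (FIM): maximize the smallest FIM determinant over the targets, subject to a cap $\gamma^2$ on the determinant leaked about each sensor. They solved the case $m=n=2$ and gave upper and lower bounds for $m$ sensors confined between two targets. They left $n\ge3$ open and pointed out the obstacle. The set of stealthy positions is then complicated, and its components change abruptly with $\gamma$ and with the targets.

Two lines of work bear on the general problem. The first is \emph{optimal sensor placement}. For one target the optimal geometries are well understood \cite{martinez,bishop,zhao}, including under certain constraints on the region \cite{sadeghi}. Several targets are considered in \cite{moreno,xu}, and min-max placement over candidate sites is solved by mixed-integer programming in \cite{duggal}. The tractable alternative is to allow fractions of sensors, solve a convex program, and round \cite{joshi,chepuri}. Its quality depends on the rounding \emph{loss}, by which we mean the largest change in any target's FIM, in units of the information of one sensor. Independent random rounding guarantees a loss of $O(\sqrt{m\log 2n})$ by Hoeffding's inequality. Carath\'eodory's theorem followed by apportionment \cite{pukelsheim} guarantees $O(n)$.

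The second line is \emph{geometric discrepancy} \cite{matousek}. Applied to planar wedges, the results of \cite{mww} give a loss of $m^{1/4}$ up to logarithmic factors. Much smaller losses are known for Lipschitz or analytic kernels of the kind used in density estimation \cite{phillips,phillipstai,karnin}. In \cite{ckw}, discrepancy is combined with a multipole-like decomposition for positive definite radial kernels, with bounds that depend on the ratio of the largest to the smallest distance. The FIM of a range sensor falls outside these results. It is discontinuous at the target, it does not decay with distance, and sensors may be arbitrarily close to targets.

Here we show that the loss is only logarithmic, whatever the shape of the feasible set. Let $\eopt$ be the optimal value of the planar problem and $\erel$ that of its convex relaxation. Both lie in $[0,m^2/4]$. Our results are the following.
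\begin{itemize}
\item For all $m$, $n$, $\gamma$ and every deployment region,
\[
0\le\erel-\eopt\le Cm\log(2\min\{m,n\}).
\]
For semialgebraic regions and rational data, a placement meeting this bound is computable in polynomial time (Theorem~\ref{thm:main}).
\item Stealthiness tightens the relaxation: the gap is also at most $30m(1+\gamma/\sqrt n)$ (Theorem~\ref{thm:low}). This bound uses the recent proof of the Koml\'os conjecture \cite{gfl,kl}.
\item For $0<\gamma\le n/2$, some targets and finite regions have a gap of at least $m(c_0\log\min\{m,\gamma^2/n\}-C)$ (Theorem~\ref{thm:lower}). So the logarithm cannot be removed, and it sets in at $\gamma\asymp\sqrt n$.
\end{itemize}
The underlying rounding result (Theorem~\ref{thm:round}) holds in any fixed dimension and for infinitely many targets. It also covers smooth bounded range-dependent information, and bearing-only sensors kept at a standoff distance.

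Rounding through vertices of polytopes is due to Beck and Fiala \cite{beckfiala}, digit-by-digit rounding is from \cite{lsv}, and local polynomial expansions come from the fast multipole method \cite{fmm}. The new ingredient is Lemma~\ref{lem:width}. It says that on any $N$ sites, about $N/2$ linear constraints control the FIM at \emph{every} target position up to a constant, even when the sites occupy arbitrarily many length scales.

Section~\ref{sec:setup} states the problem and its relaxation, and Section~\ref{sec:round} proves the rounding theorem. Section~\ref{sec:bounds} derives the three bounds. Section~\ref{sec:models} treats other sensor models, and Section~\ref{sec:conclusion} lists what remains open.

\section{PROBLEM SETUP}\label{sec:setup}

Identify the plane with $\mathbb{C}$ and fix distinct targets $t_1,\dots,t_n$. Range measurements have independent Gaussian noise of unit variance. Let $\theta_{ij,k}$ be the angle that sensors $s_i,s_j$ subtend at $t_k$, and let $\beta_{k\ell}(s)$ be the angle that $t_k,t_\ell$ subtend at a point $s$. The FIM determinants for the target $t_k$ and for a sensor at $s$ are \cite{martinez,ysl}
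\[
\mathcal I_k=\sum_{i<j}\sin^2\theta_{ij,k},\qquad
\mathcal J(s)=\sum_{k<\ell}\sin^2\beta_{k\ell}(s).
\]

\begin{problem}[stealthy placement in a region]\label{prob}
Given a set $\mathcal R\subseteq\mathbb{C}$ and a leakage level $\gamma>0$, let
\[
\Omega=\{s\in\mathcal R\setminus\{t_1,\dots,t_n\}:\mathcal J(s)\le\gamma^2\},
\]
assumed nonempty. Choose $s_1,\dots,s_m\in\Omega$, not necessarily distinct, to maximize $\min_k\mathcal I_k$. Denote the supremum by $\eopt$.
\end{problem}

The region matters because unrestricted sensors can simply recede to infinity \cite{ysl}. The choice studied in \cite{ysl} is the part of the stealthy set that lies between two targets.

A \emph{fractional placement} is a finitely supported family of weights $x_s\ge0$, $s\in\Omega$, with total $m$. Placements are the fractional placements with integer weights. Define
\begin{equation}\label{eq:K}
K(y)=\frac{y}{\bar y}=e^{2\ii\arg y},\qquad F_x(t)=\sum_s x_sK(s-t).
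\end{equation}
The double-angle formula gives the standard identities (see, e.g., \cite{bishop,duggal})
\begin{equation}\label{eq:IJ}
\begin{aligned}
4\,\mathcal I_k&=m^2-|F_x(t_k)|^2,\\
4\,\mathcal J(s)&=n^2-\Bigl|\sum_kK(s-t_k)\Bigr|^2 .
\end{aligned}
\end{equation}
In particular, the stealthiness constraint is vacuous for $\gamma\ge n/2$. The \emph{relaxation} of Problem~\ref{prob} is
\begin{equation}\label{eq:rel}
\erel=\frac14\Bigl(m^2-\inf_x\max_k|F_x(t_k)|^2\Bigr),
\end{equation}
where $x$ ranges over fractional placements. This problem is convex for every $\Omega$, and $\eopt\le\erel$. Since $|F_x|\le m$,
\begin{equation}\label{eq:convert}
\tfrac14\bigl||F_z(t)|^2-|F_x(t)|^2\bigr|\le\tfrac m2\,|F_z(t)-F_x(t)|
\end{equation}
for any two fractional placements $x$ and $z$. Our task is therefore to round $x$ to integers while nearly preserving $F_x$.

\section{ROUNDING FRACTIONAL PLACEMENTS}\label{sec:round}

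This section works in $\R^d$, and $\|\cdot\|$ and $\diam$ refer to the maximum norm. Call a kernel $K:\R^d\setminus\{0\}\to\R^p$ \emph{regular with constant $\Lambda$} if it has $d+2$ continuous derivatives and
\begin{equation}\label{eq:regular}
\|\partial^\alpha K(y)\|\le\Lambda\|y\|^{-|\alpha|}\quad\text{for }0\le|\alpha|\le d+2 .
\end{equation}
Any smooth function of the direction of $y$ is regular. This includes \eqref{eq:K}, with $d=p=2$. We keep the notation $F_x$ for a general kernel. The letter $C$ denotes constants that depend only on $d$ and $p$, and $Q(t,R)=\{s:\|s-t\|\le R\}$.

We first split the sites into small groups, few of which are large near any one point.

\begin{lemma}\label{lem:groups}
Let $X\subset\R^d$ have $N$ points and let $b\ge1$ be an integer. Then $X$ can be partitioned into $\lceil N/b\rceil$ groups of at most $b$ points so that, for all $t$ and all $0<\ell\le R$, at most $2(6R/\ell)^d$ groups of diameter at least $\ell$ meet $Q(t,R)$.
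\end{lemma}

\begin{proof}
Translate $X$ into one half-open dyadic cube. List its points in depth-first order of the dyadic subdivision, so that the points in any dyadic cube are consecutive. Cut the list into consecutive groups of $b$ points, the last possibly smaller. At most two groups meet a given dyadic cube without lying inside it.

Now take the dyadic cubes whose side length is in $(\ell/2,\ell]$. At most $(4R/\ell+2)^d\le(6R/\ell)^d$ of them meet $Q(t,R)$, and none contains a group of diameter at least $\ell$.
\end{proof}

For a group $G$ and a point $t\notin X$, define
\[
D_G(t)=\max_{s\in G}\|s-t\|,\qquad
a_G(t)=\Bigl(\frac{\diam G}{D_G(t)}\Bigr)^{d+1}.
\]
Note that $\diam G\le2D_G(t)$. For every $R>0$ we have the \emph{shell bound}
\begin{equation}\label{eq:shell}
\sum_{G:\;R\le D_G(t)<2R}a_G(t)\le C .
\end{equation}
Indeed, by Lemma~\ref{lem:groups}, at most $C$ of these groups have diameter at least $R$. For $j\ge1$, at most $C2^{jd}$ have diameter in $[2^{-j}R,2^{1-j}R)$, and each of those contributes at most $2^{(1-j)(d+1)}$.

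We will see that $a_G(t)$ measures how far the kernel is from a polynomial on $G$. By \eqref{eq:shell}, piecewise polynomials then make a bounded error at each length scale. The number of scales may be of order $N$, however. The next lemma removes this dependence by adding a small set of reference targets.

\begin{lemma}\label{lem:width}
Let $K$ be a scalar regular kernel with $\Lambda=1$. Let $X$, $N$, $b$ be as in Lemma~\ref{lem:groups} and let $T\subseteq\R^d\setminus X$. Put $f_t=(K(s-t))_{s\in X}$. There is a subspace $V\subseteq\R^X$ containing the constant vectors such that
\[
\dim V\le C_1\lceil N/b\rceil,\qquad
\min_{v\in V}\|f_t-v\|_1\le C_1b
\]
for all $t\in T$, where $C_1$ depends only on $d$.
\end{lemma}

\begin{proof}
Take the groups of Lemma~\ref{lem:groups}. There are three steps.

\emph{a) Polynomials.} Let $\mathcal P$ be the space of vectors that agree on each group with a polynomial of degree at most $d$. Then $\dim\mathcal P\le\binom{2d}{d}\lceil N/b\rceil$. Let $e_G(f)$ be the $\ell_1$ distance on $G$ from $f$ to such polynomials. The $\ell_1$ distance from $f$ to $\mathcal P$ is $\sum_Ge_G(f)$. We claim that
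\begin{equation}\label{eq:taylor}
e_G(f_t)\le Cb\,a_G(t).
\end{equation}
Call $G$ \emph{narrow at $t$} if $\diam G\le D_G(t)/2$. The convex hull of a narrow group is at distance at least $D_G(t)/2$ from $t$, so \eqref{eq:taylor} follows from Taylor's theorem and \eqref{eq:regular}. For any other group, $a_G(t)>2^{-d-1}$ and $e_G(f_t)\le b$.

\emph{b) Reference targets.} For $t\in T$ set
\begin{align*}
A(t,R)&=\sum_{G:\;D_G(t)<R}a_G(t),\\
r(t)&=\sup\{R>0:A(t,R)\le1\}\in(0,\infty].
\end{align*}
The function $A(t,\cdot)$ is a nondecreasing, left-continuous step function. Hence $A(t,R)\le1$ for $R\le r(t)$, and
\begin{equation}\label{eq:mass}
\sum_{G:\;D_G(t)\le r(t)}a_G(t)>1\quad\text{if }r(t)<\infty .
\end{equation}
Call a finite set $\mathcal N\subseteq T$ \emph{separated} if
\[
\|c-c'\|>\min\{r(c),r(c')\}\quad\text{for distinct }c,c'\in\mathcal N .
\]
At most one point of a separated set has $r=\infty$. Thus \eqref{eq:mass} gives
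\begin{equation}\label{eq:count}
|\mathcal N|\le1+\sum_G\ \sum_{c\in\mathcal N:\;D_G(c)\le r(c)}a_G(c).
\end{equation}
Groups of diameter zero contribute nothing. Fix any other group $G$, and let $R=2^j\diam G$ with $j\ge-1$. Consider the points $c$ in the inner sum with $R\le D_G(c)<2R$. They satisfy $r(c)\ge R$, so they are pairwise more than $R$ apart. They also lie in a cube of side $4R$. Hence there are at most $4^d$ of them, and the inner sum is at most $4^d\sum_{j\ge-1}2^{-j(d+1)}$.

By \eqref{eq:count}, every separated set has at most $C\lceil N/b\rceil$ points. Choose a maximal one, $\mathcal N$, and let
\[
V=\mathcal P+\operatorname{span}\{f_c:c\in\mathcal N\}.
\]
This space satisfies the dimension bound.

\emph{c) Approximation.} Let $t\in T\setminus\mathcal N$. By maximality, some $c\in\mathcal N$ satisfies
\[
0<\delta:=\|t-c\|\le\min\{r(t),r(c)\}.
\]
It suffices to show that $\sum_Ge_G(f_t-f_c)\le Cb$. We divide the groups into three classes.

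\emph{Groups with $D_G(t)<4\delta$.} These have $D_G(c)<5\delta$. By \eqref{eq:taylor} they contribute at most $Cb\,(A(t,8\delta)+A(c,8\delta))$. Both $A(t,\delta)$ and $A(c,\delta)$ are at most $1$, and passing from $\delta$ to $8\delta$ adds three shells. By \eqref{eq:shell} the contribution is at most $Cb$.

\emph{Groups with $D_G(t)\ge4\delta$ that are narrow at $t$.} The convex hull of $G$ is at distance at least $D_G(t)/4$ from the segment $[t,c]$. By \eqref{eq:regular} and the mean value theorem, the derivatives of order $d+1$ of $s\mapsto K(s-t)-K(s-c)$ are at most $C\delta D_G(t)^{-d-2}$ on this hull. Taylor's theorem gives
\[
e_G(f_t-f_c)\le Cb\,a_G(t)\,\delta/D_G(t).
\]
Apply \eqref{eq:shell} with $R=2^j\delta$ for $j\ge2$. The sum is a geometric series bounded by $Cb$.

\emph{Groups with $D_G(t)\ge4\delta$ that are not narrow at $t$.} Let $j\ge1$ be the least integer for which $G$ meets $Q(t,2^j\delta)$. Then $\diam G>D_G(t)/2\ge2^{j-2}\delta$. By Lemma~\ref{lem:groups}, each $j$ occurs for at most $C$ groups. On such a group, every entry of $f_t-f_c$ has magnitude at most $C2^{-j}$. For $j=1$ this follows from $|K|\le1$. For $j\ge2$ it follows from the mean value theorem, because $G$ is at distance at least $2^{j-2}\delta$ from $[t,c]$. The sum is again at most $Cb$.
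\end{proof}

\begin{theorem}\label{thm:round}
Let $K:\R^d\setminus\{0\}\to\R^p$ be regular with constant $\Lambda$. Let $x\ge0$ be weights on a finite set $X\subset\R^d$ with integer total $m\ge1$. Let $T\subseteq\R^d\setminus X$ have $n$ points, where $1\le n\le\infty$. Then there are weights $z_s\in\{\lfloor x_s\rfloor,\lceil x_s\rceil\}$ with total $m$ such that
\[
\sup_{t\in T}\|F_z(t)-F_x(t)\|\le C\Lambda\log(2\min\{m,n\}),
\]
where $C$ depends only on $d$ and $p$.
\end{theorem}

\begin{proof}
Scale so that $\Lambda=1$, and call the left side the loss.

\emph{a) Halving.} Suppose that $N\ge1$ weights are not integers. We show that they can be rounded with loss at most $C\log2N$.

Let $b=\lceil4pC_1\rceil$. If $N\ge b$, apply Lemma~\ref{lem:width} to these $N$ sites and to each component of $K$. The sum $V$ of the $p$ resulting subspaces has dimension at most $2pC_1N/b\le N/2$. Keep the integer weights fixed, and replace the others by a vertex $x'$ of the nonempty polytope
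\[
\{x':\ \lfloor x_s\rfloor\le x'_s\le\lceil x_s\rceil,\ \ x'-x\perp V\}.
\]
A vertex has at most $\dim V\le N/2$ coordinates strictly between their bounds. The total is unchanged because $V$ contains the constants. For each component of $K$ and each $v\in V$,
\[
|\langle x'-x,f_t\rangle|=|\langle x'-x,f_t-v\rangle|\le\|f_t-v\|_1 .
\]
So this step has loss at most $C_1b$.

After at most $\log_2N$ such steps, fewer than $b$ non-integer weights remain. Their fractional parts have an integer sum. They can therefore be rounded without changing the total, at a further loss of at most $b$.

\emph{b) The bound in $n$.} If $n<\infty$, first pass to a vertex of the polytope defined by the same bounds and by the $pn+1$ equations that fix the total and every $F_x(t)$, $t\in T$. This has no loss and leaves $N\le pn+1$. Step a) then has loss at most $C\log2n$.

\emph{c) The bound in $m$.} Choose an integer $J\ge0$ with $2^{-J}\log(2|X|)\le1$. For $j=J,J-1,\dots,0$ in turn, round the current weights to multiples of $2^{-j}$ by applying step a) to $2^j$ times the weights. The first stage has loss at most $C$. Before a stage $j<J$, the weights are nonnegative multiples of $2^{-j-1}$, so at most $2^{j+1}m$ of them are nonzero. The total loss is at most
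\[
C+C\sum_{j\ge0}2^{-j}\log(2^{j+2}m)=O(\log2m).
\]
In all three steps, each weight stays in its original interval $[\lfloor x_s\rfloor,\lceil x_s\rceil]$.
\end{proof}

\begin{remark}
If $x_s\le1$ for all $s$, then $z_s\in\{0,1\}$. Theorem~\ref{thm:round} thus also applies to sensor \emph{selection} \cite{joshi,chepuri}, where a site holds at most one sensor.
\end{remark}

\section{ARBITRARILY MANY SENSORS AND TARGETS}\label{sec:bounds}

We return to Problem~\ref{prob} and the kernel \eqref{eq:K}. All constants in this section, including those in $O(\cdot)$, are absolute unless stated otherwise. We will use the elementary estimate
\begin{equation}\label{eq:lip}
|K(y)-K(y')|\le4|y-y'|/|y|\qquad(y,y'\ne0).
\end{equation}

\subsection{Upper bound for every leakage level}

\begin{theorem}\label{thm:main}
Every instance of Problem~\ref{prob} satisfies
\begin{equation}\label{eq:main}
\erel-Cm\log(2\min\{m,n\})\le\eopt\le\erel .
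\end{equation}
Suppose also that the targets and $\gamma^2$ are rational, and that $\mathcal R$ is a Boolean combination of polynomial inequalities, given by their full lists of rational coefficients. Then a feasible placement whose value is at least the left side of \eqref{eq:main} can be computed deterministically, in time polynomial in $m$ and the input length.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:round} to an arbitrary fractional placement. The rounded placement uses only sites of the fractional one, so it lies in $\Omega$. Now \eqref{eq:IJ} and \eqref{eq:convert} give \eqref{eq:main}. The algorithm has three steps.

\emph{a) Candidate sites.} Through each target, draw the lines with directions $(m,j)$ and $(j,m)$ for integers $|j|\le m$. Consecutive directions differ by an angle of at most $1/m$. These lines cut the plane into $O(m^2n^2)$ cells, edges and vertices. On each piece other than a target, every $K(s-t_k)$ varies by at most $2/m$. Choose one point of $\Omega$ in each piece that meets $\Omega$. Moving the weights of a fractional placement to these points changes each $F_x(t_k)$ by at most $2$.

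After multiplication by $\prod_k|s-t_k|^2$, the stealthiness constraint is a polynomial inequality of degree at most $2n$. For rational polynomials in two variables, an algebraic sample point in every realizable sign pattern can be computed in polynomial time \cite[Ch.~13]{bpr}. This produces the candidate sites.

The candidates have descriptions of polynomial length, so their distances to the targets are at least $2^{-\mathrm{poly}}$. By \eqref{eq:lip}, they have distinct rational proxies of polynomial length that change each $K(s-t_k)$ by at most $1/m$. We compute with the proxies and output the corresponding true sites.

\emph{b) Convex program.} On the finite set of proxies, minimizing $\max_k|F_x(t_k)|$ is a second-order cone program over a simplex. Compute rational weights that are within $1$ of its optimum.

\emph{c) Rounding.} The proof of Theorem~\ref{thm:round} needs only sorting, a greedy choice of $\mathcal N$ among the $n$ targets, and polynomially many vertex computations. The entries of its constraint matrices are monomials in the proxies or values of $K$, all of which are rational. Each vertex computation therefore multiplies the common denominator of the weights by an integer of polynomial length.

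Steps a) and b) add $O(1)$ to $\max_k|F_x(t_k)|$. By \eqref{eq:convert} this is absorbed in $C$.
\end{proof}

\begin{remark}
By homogeneity, $\erel=\mu m^2$ with $\mu$ independent of $m$. If $\mu>0$, then \eqref{eq:main} shows that the algorithm, given $\lceil C\log(2n)/\mu\rceil$ extra sensors, does at least as well as every placement of $m$ sensors.
\end{remark}

\subsection{Upper bound for low leakage}

A stealthy sensor sees most targets nearly along one line, so it contributes nearly the same FIM to most of them. This makes rounding easier. We use the following theorem of Guo, Fang and Lu \cite{gfl}, formerly the Koml\'os conjecture; a second proof, with a larger constant, is in \cite{kl}. \emph{Every finite family of real vectors of Euclidean norm at most $1$ has a signed sum whose coordinates all have magnitude at most $\kappa=3\sqrt{2\pi}$.} Theorems~\ref{thm:round}, \ref{thm:main} and~\ref{thm:lower} do not depend on this result.

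\begin{theorem}\label{thm:low}
Every instance of Problem~\ref{prob} satisfies
\[
\erel-\eopt\le30\,m\,(1+\gamma/\sqrt n).
\]
\end{theorem}

\begin{proof}
For $s\in\Omega$, let $u_k=K(s-t_k)$ and $g=\frac1n\sum_ku_k$. By \eqref{eq:IJ},
\[
\sum_k|u_k-g|^2=n-n|g|^2=\frac{4\mathcal J(s)}n\le\frac{4\gamma^2}n .
\]
Hence $v_s=(1,g,u_1-g,\dots,u_n-g)\in\R^{2n+3}$ has Euclidean norm at most $W=(2+4\gamma^2/n)^{1/2}$.

By continuity, it suffices to round fractional placements $x$ with dyadic rational weights. Suppose all weights are multiples of $2^{-j}$, with $j\ge1$. Apply the Koml\'os bound to the vectors $v_s$ whose weights are odd multiples of $2^{-j}$, and change these weights by $\pm2^{-j}$ according to the signs. The weights become nonnegative multiples of $2^{1-j}$, and each coordinate of $\sum_sx_sv_s$ changes by at most $2^{-j}\kappa W$. Repeating down to $j=1$ gives integer weights $z$ for which every coordinate of $\sum_s(z_s-x_s)v_s$ has magnitude at most $\kappa W$.

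Since $u_k=g+(u_k-g)$, we get $|F_z(t_k)-F_x(t_k)|\le2\sqrt2\,\kappa W$. The total of $z$ differs from $m$ by at most $\kappa W$. Correct it by removing sensors or by adding sensors in $\Omega$. The overall change in $F_x(t_k)$ is at most $(1+2\sqrt2)\kappa W<30W$. By \eqref{eq:convert}, the gap is at most $15mW\le30m(1+\gamma/\sqrt n)$.
\end{proof}

\subsection{Lower bound}

We build a binary tree of sites on which a good fractional placement puts half a sensor at every node. Any integer placement errs at every node, and these errors add up along some branch. Trees and biased product measures are classical tools for discrepancy lower bounds \cite{matousek}. Here we must also handle placements that are far from the fractional one.

Let $\omega=e^{\ii\pi/3}$ and
\[
h(y)=\re\bigl(\bar\omega K(y)\bigr)-\tfrac12=\cos\bigl(2\arg y-\tfrac\pi3\bigr)-\tfrac12 .
\]
Then $h$ vanishes on the lines $\R$ and $\omega\R$. Let $q$ be the point of the upper half-plane with $\arg(q+1)=\pi/6$ and $\arg(q-1)=5\pi/12$. It satisfies $h(q\pm1)=\pm\frac12$.

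Fix $0<\rho\le\frac18$ and an integer $L\ge1$. A word $v\in\{\pm1\}^j$ is a \emph{node} if $0\le j<L$ and a \emph{leaf} if $j=L$. For any word of length $j$, put $\xi_v=-\sum_{l=1}^jv_l\rho^{l-1}$. For a node $v$ of length $j$ and a leaf $w$, put
\[
s_v=\xi_v+\rho^jq,\qquad H_{vw}=h(s_v-\xi_w).
\]

\begin{lemma}\label{lem:tree}
There is an absolute choice of $\rho$ such that, for all $L$ and all real numbers $\nu_v$ indexed by the nodes,
\[
\max_w\sum_v\nu_vH_{vw}\ge\frac18\max\Bigl\{L\min_v|\nu_v|,\ 4^{-L}\sum_v|\nu_v|\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $v$ have length $j$. If $w$ extends $v$, then $s_v-\xi_w=\rho^j(q+w_{j+1}+e)$ with $|e|\le2\rho$. By \eqref{eq:lip},
\[
|H_{vw}-w_{j+1}/2|\le C_2\rho .
\]
Otherwise, the longest common prefix of $v$ and $w$ has some length $i<j$. Then $\xi_v-\xi_w$ is real and has magnitude at least $\rho^i$, so \eqref{eq:lip} gives $|H_{vw}|\le C_2\rho^{j-i}$. The constant $C_2$ does not depend on $\rho$ or $L$.

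Draw a random leaf $w$ letter by letter. At a node $v$, choose the letter $\sgn\nu_v$ with probability $3/4$, where $\sgn0=1$. Let $P_v$ be the probability that $w$ extends $v$. Then $P_v\ge4^{-L}$ and $\sum_vP_v=L$. Moreover, $w$ extends the prefix of $v$ of length $i$ with probability at most $4^{j-i}P_v$. Therefore
\[
\sgn(\nu_v)\,\mathbb E H_{vw}\ge P_v\Bigl(\frac14-C_2\rho-C_2\sum_{l\ge1}(4\rho)^l\Bigr),
\]
which is at least $P_v/8$ for small $\rho$. The maximum over $w$ is at least the mean, and the mean is at least $\frac18\sum_vP_v|\nu_v|$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C>0$ with the following property. For all $m,n\ge1$ and $0<\gamma\le n/2$, some instance of Problem~\ref{prob} with a finite region $\mathcal R$ satisfies
\[
\erel-\eopt\ge m\bigl(c_0\log\min\{m,\gamma^2/n\}-C\bigr).
\]
\end{theorem}

\begin{proof}
Fix $\rho$ as in Lemma~\ref{lem:tree}. Let $B$ be a large absolute constant, and let $L$ be the largest integer with $B^L\le\min\{m,\gamma^2/n\}$. If $L<1$, the claim is trivial for large $C$, so assume $L\ge1$. The implied constants below do not depend on $B$. Each use of ``$B$ is large'' is an inequality $a_1a_2^L\le m$ with absolute $a_1,a_2\ge1$, which holds once $B\ge a_1a_2$.

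\emph{a) The instance.} Let $\mathcal R$ consist of the sites $s_v$ together with $s_-=-3$ and $s_+=m\omega$. For each leaf $w$, place a target at $t_w=\xi_w+\ii y_w$, where the real number $y_w$ solves
\begin{equation}\label{eq:offset}
h(s_--t_w)=-\frac1m\sum_vH_{vw}.
\end{equation}
As a function of $\arg(t_w+3)$, the left side vanishes at $0$ and has derivative $\sqrt3$ there. The right side is $O(2^L/m)$. Since $B$ is large, there is a solution with $y_w=O(2^L/m)$, and no target is a site.

We have $2^L\le\gamma^2/n\le n$. Put the other $n-2^L$ targets in a tiny disc around one of the $t_w$. Take the disc so small that, for every $s\in\mathcal R$, the function $K(s-\cdot)$ varies on it by at most $1/m$, and the pairs of targets inside it contribute at most $n$ to $\mathcal J(s)$. There are at most $(2^L-1)n$ other pairs. Hence $\mathcal J(s)\le2^Ln\le\gamma^2$, and $\Omega=\mathcal R$.

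\emph{b) Two estimates.} Consider any fractional placement $z$, with weights $z_v$, $z_-$ and $z_+$. Set
\[
Z=\sum_vz_v,\qquad \nu_v=z_v-\frac{z_-}m,\qquad \epsilon=\frac{(2/\rho)^L}m .
\]
Since $|s_v-\xi_w|\ge\rho^L\operatorname{Im}q$, estimate \eqref{eq:lip} gives $h(s_v-t_w)=H_{vw}+O(\epsilon)$. It also gives $K(s_+-t_w)=\omega^2+O(1/m)$ and $K(s_--t_w)=1+O(2^L/m)$. Combining these with \eqref{eq:offset}, we obtain
\begin{align}
\re\bigl(\bar\omega F_z(t_w)\bigr)&=\tfrac m2+\sum_v\nu_vH_{vw}+O(1+\epsilon Z),\label{eq:re}\\
\bar\omega F_z(t_w)&=\tfrac m2+\ii\tfrac{\sqrt3}2(m-2z_-)+O(Z+2^L).\label{eq:full}
\end{align}

\emph{c) A fractional placement.} Take $z_v=\frac12$ for all nodes and $z_-=m/2$, and put the remaining weight on $s_+$. Then $\nu=0$ and $Z\le2^L$. By \eqref{eq:re} and \eqref{eq:full}, the number $\bar\omega F_z(t_w)$ has real part $m/2+O(1)$ and imaginary part $O(2^L)$. As $4^L\le m$, it follows that
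\begin{equation}\label{eq:frac}
|F_z(t)|\le m/2+O(1)\quad\text{at all $n$ targets}.
\end{equation}

\emph{d) Integer placements.} We claim that every placement $z$ satisfies
\begin{equation}\label{eq:int}
\max_w|F_z(t_w)|\ge m/2+L/32-O(1).
\end{equation}
We may assume that the left side is at most $m/2+L$. Since $\sum_v|\nu_v|\ge Z-2^L$, Lemma~\ref{lem:tree} and \eqref{eq:re} give
\[
\tfrac18\,4^{-L}(Z-2^L)\le L+O(1)+O(\epsilon)Z .
\]
Because $B$ is large, the last term is at most $4^{-L}Z/16$. Thus $Z=O(8^L)$, and then $\epsilon Z\le1$.

Suppose that $|z_-/m-\frac12|>\frac14$. Then \eqref{eq:full} gives
\[
|F_z(t_w)|\ge\tfrac{\sqrt7}4m-O(8^L)>m/2+L,
\]
contrary to our assumption. So $z_-/m\in[\frac14,\frac34]$. Every $z_v$ is an integer, and hence $|\nu_v|\ge\frac14$ at every node. Now Lemma~\ref{lem:tree} and \eqref{eq:re} give \eqref{eq:int}.

By \eqref{eq:IJ}, \eqref{eq:frac} and \eqref{eq:int}, the gap is at least $m(L/128-O(1))$. Finally, $L\ge\log_B\min\{m,\gamma^2/n\}-1$.
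\end{proof}

\subsection{Combining the bounds}

For $0<\gamma\le n/2$, let $\Delta(m,n,\gamma)$ be the supremum of $(\erel-\eopt)/m$ over all target locations and regions. Theorems~\ref{thm:main}--\ref{thm:lower} give
\begin{align*}
\Delta&\le C\min\{\log2m,\ \log2n,\ 1+\gamma/\sqrt n\},\\
\Delta&\ge c_0\log\min\{m,\gamma^2/n\}-C .
\end{align*}
Two conclusions follow. First, if $\gamma\ge n^{1/2+\varepsilon}$ for a fixed $\varepsilon>0$, then
\[
\Delta=\Theta(\log\min\{m,n\})\quad\text{as }\min\{m,n\}\to\infty,
\]
with constants depending on $\varepsilon$. This includes $\gamma=n/2$, which is min-max placement with no stealthiness constraint. It also shows that the order of the bound in Theorem~\ref{thm:round} cannot be improved for the kernel \eqref{eq:K}. Second, along any sequence of parameters with $m\to\infty$, the gap $\Delta$ stays bounded if and only if $\gamma=O(\sqrt n)$.

\section{OTHER SENSOR MODELS}\label{sec:models}

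The proof of \eqref{eq:main} used only that the kernel is regular and that the constraints restrict each sensor separately. Let $M(s-t)$ be the FIM that one sensor at $s\in\R^d$ provides about a target at $t$. Write $r$ for their Euclidean distance and $u=(s-t)/r$. The following models, the last two of which are proposed for study in \cite{ysl}, satisfy \eqref{eq:regular}.

\paragraph{Range-only sensors in $\R^d$} Here $M=uu^{\mathsf T}$, and $\Lambda$ depends only on $d$.

\paragraph{Range-dependent noise} Here $M=\phi(r)uu^{\mathsf T}$. If $\phi$ is smooth and $|r^j\phi^{(j)}(r)|\le\phi_0$ for $0\le j\le d+2$, we may take $\Lambda=C\phi_0$. An example is $\phi(r)=(1+r)^{-2}$.

\paragraph{Bearing-only sensors with a standoff} Here $M=r^{-2}(I-uu^{\mathsf T})$. Suppose every feasible site is at distance at least $r_0$ from every target. Multiply $M$ by a fixed smooth function of $r/r_0$ that is $0$ below $\frac12$ and $1$ above $1$. The problem is unchanged, and the new kernel is regular with $\Lambda=Cr_0^{-2}$.

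\begin{corollary}\label{cor}
Let $M$ be a regular kernel with constant $\Lambda$ whose values are symmetric matrices. Let $\Omega,T\subset\R^d$ be nonempty and disjoint, with $|T|=n\le\infty$. Consider the concave E-optimality objective
\[
\Phi(x)=\inf_{t\in T}\lambda_{\min}\Bigl(\sum_sx_sM(s-t)\Bigr).
\]
For every fractional placement $x$ of $m$ sensors in $\Omega$, there is a placement $z$ in $\Omega$ with
\[
\Phi(z)\ge\Phi(x)-C\Lambda\log(2\min\{m,n\}),
\]
where $C$ depends only on $d$ and the size of $M$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:round} to the entries of $M$. The smallest eigenvalue is $1$-Lipschitz in the operator norm.
\end{proof}

The case $n=\infty$ is useful in practice, since the targets' positions are what the network is trying to find. One may take $T$ to be the whole set where they might be, and the loss remains $O(\Lambda\log2m)$.

\section{CONCLUSION AND FUTURE RESEARCH}\label{sec:conclusion}

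For any number of targets and any deployment region, the non-convexity of stealthy range-sensor placement costs at most the information of logarithmically many sensors. This order is attained in the worst case, and it drops to a constant when $\gamma=O(\sqrt n)$.

The guarantee of Theorem~\ref{thm:main} is additive, so it is informative when $\erel$ is large compared with $m\log(2\min\{m,n\})$. Its constant is large and has not been optimized. Three questions remain open. The first is the exact order of $\Delta$ when $\gamma^2/n$ grows more slowly than every power of $\min\{m,n\}$, where our bounds do not match. The second is whether some polynomial-time algorithm comes within $O(m)$ of $\eopt$, since Theorem~\ref{thm:lower} limits the relaxation but not all algorithms. The third is whether the logarithm persists for simple regions, such as a disc.

\begin{thebibliography}{99}

\bibitem{ysl} M.~H. Yoosefian Nooshabadi, R.~Sipahi, and L.~Lessard, ``Stealthy optimal range-sensor placement for target localization,'' arXiv:2412.04316, 2024.

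\bibitem{martinez} S.~Mart\'inez and F.~Bullo, ``Optimal sensor placement and motion coordination for target tracking,'' \emph{Automatica}, vol.~42, no.~4, pp.~661--668, 2006.

\bibitem{bishop} A.~N. Bishop, B.~Fidan, B.~D.~O. Anderson, K.~Do\u{g}an\c{c}ay, and P.~N. Pathirana, ``Optimality analysis of sensor-target localization geometries,'' \emph{Automatica}, vol.~46, no.~3, pp.~479--492, 2010.

\bibitem{zhao} S.~Zhao, B.~M. Chen, and T.~H. Lee, ``Optimal sensor placement for target localization and tracking in 2D and 3D,'' arXiv:1210.7397, 2012.

\bibitem{sadeghi} M.~Sadeghi, F.~Behnia, and R.~Amiri, ``Optimal sensor placement for 2-D range-only target localization in constrained sensor geometry,'' \emph{IEEE Trans. Signal Process.}, vol.~68, pp.~2316--2327, 2020.

\bibitem{moreno} D.~Moreno-Salinas, A.~M. Pascoal, and J.~Aranda, ``Optimal sensor placement for multiple target positioning with range-only measurements in two-dimensional scenarios,'' \emph{Sensors}, vol.~13, no.~8, pp.~10674--10710, 2013.

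\bibitem{xu} S.~Xu, L.~Wu, K.~Do\u{g}an\c{c}ay, and M.~Alaee-Kerahroodi, ``A hybrid approach to optimal TOA-sensor placement with fixed shared sensors for simultaneous multi-target localization,'' \emph{IEEE Trans. Signal Process.}, vol.~70, pp.~1197--1212, 2022.

\bibitem{duggal} G.~Duggal, R.~M. Buehrer, H.~S. Dhillon, and J.~H. Reed, ``Optimal anchor placement for wireless localization in mixed LOS and NLOS scenarios,'' arXiv:2604.00863, 2026.

\bibitem{joshi} S.~Joshi and S.~Boyd, ``Sensor selection via convex optimization,'' \emph{IEEE Trans. Signal Process.}, vol.~57, no.~2, pp.~451--462, 2009.

\bibitem{chepuri} S.~P. Chepuri and G.~Leus, ``Sparsity-promoting sensor selection for non-linear measurement models,'' \emph{IEEE Trans. Signal Process.}, vol.~63, no.~3, pp.~684--698, 2015.

\bibitem{pukelsheim} F.~Pukelsheim and S.~Rieder, ``Efficient rounding of approximate designs,'' \emph{Biometrika}, vol.~79, no.~4, pp.~763--770, 1992.

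\bibitem{matousek} J.~Matou\v{s}ek, \emph{Geometric Discrepancy: An Illustrated Guide}. Springer, 1999.

\bibitem{mww} J.~Matou\v{s}ek, E.~Welzl, and L.~Wernisch, ``Discrepancy and approximations for bounded VC-dimension,'' \emph{Combinatorica}, vol.~13, no.~4, pp.~455--466, 1993.

\bibitem{phillips} J.~M. Phillips, ``$\varepsilon$-samples of kernels,'' arXiv:1112.4105, 2011.

\bibitem{phillipstai} J.~M. Phillips and W.~M. Tai, ``Near-optimal coresets of kernel density estimates,'' arXiv:1802.01751, 2018.

\bibitem{karnin} Z.~Karnin and E.~Liberty, ``Discrepancy, coresets, and sketches in machine learning,'' arXiv:1906.04845, 2019.

\bibitem{ckw} M.~Charikar, M.~Kapralov, and E.~Waingarten, ``A quasi-Monte Carlo data structure for smooth kernel evaluations,'' arXiv:2401.02562, 2024.

\bibitem{gfl} S.~Guo, E.~X. Fang, and J.~Lu, ``Vector balancing via directional total variation,'' arXiv:2609.11189, 2026.

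\bibitem{kl} S.~R. Karingula and S.~Lovett, ``An elementary proof of the Koml\'os conjecture,'' arXiv:2609.20979, 2026.

\bibitem{beckfiala} J.~Beck and T.~Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Appl. Math.}, vol.~3, no.~1, pp.~1--8, 1981.

\bibitem{lsv} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi, ``Discrepancy of set-systems and matrices,'' \emph{European J. Combin.}, vol.~7, no.~2, pp.~151--160, 1986.

\bibitem{fmm} L.~Greengard and V.~Rokhlin, ``A fast algorithm for particle simulations,'' \emph{J. Comput. Phys.}, vol.~73, no.~2, pp.~325--348, 1987.

\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd~ed. Springer, 2006.

\end{thebibliography}

\end{document}
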